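# Sample Complexity of the Qudit Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Bu, Gu and Jaffe converts copies of a zero-mean $n$-qudit state into its mean state, at a rate controlled by the magic gap. We bound the number of copies this conversion needs when *any* quantum channel is allowed. The error is measured in trace distance, in the worst case over states with magic gap at least $\gamma$. For a fixed prime $d\ge7$, fixed $\gamma$, constant error and $n\to\infty$, the number is
$$\frac{n\log d}{\gamma\,(L+O(\log L))},\qquad L=\log\max\Big\{\frac d{1-\gamma},\ \frac1{(1-\gamma)^2}\Big\},$$
with an absolute implied constant. The lower bound holds already for pure states. The iterated discrete beam splitter attains the upper bound whenever its parameter is a primitive root. For fixed $\gamma$ and large $d$, the leading term is $n/\gamma$, and almost every beam splitter attains it. This improves the previous bound by a factor of order $\log d$. No such improvement is possible for a beam splitter whose parameter has bounded multiplicative order.

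## I. Introduction

A central limit theorem describes a limit and also gives a procedure for preparing it. In continuous-variable systems, beam splitters turn many copies of a centered state into a Gaussian state [4], and the optimal convergence rates of that procedure are known [5].

Bu, Gu and Jaffe [1, 2] built the corresponding theory for qudits. Iterating their convolution $\boxtimes_{s,t}$ drives a zero-mean state $\rho$ to its mean state $\mathcal M(\rho)$, which keeps the stabilizers of $\rho$ and nothing else. If the magic gap is at least $\gamma=1-\lambda$, their bound on the Hilbert–Schmidt error shrinks by a factor $\lambda$ per copy. In trace distance, this shows that about
$$\frac{n\log d}{2\log(1/\lambda)}\tag{1}$$
copies suffice. The later entropic central limit theorem [3] gives the same worst-case count.

Two questions follow. Is (1) the true speed of the convolution? Could another channel, possibly collective and non-Clifford, prepare the mean state from far fewer copies? We show that the convolution can be much faster than (1). Once its parameter is well chosen, no channel improves on it to leading order, in the limit of large $d$ or small $\lambda$.

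### A. Summary of Main Results

Throughout, $d\ge7$ is prime. Except in item 2, we fix $d$ and $\gamma$ and let $n\to\infty$. Any limit in $d$ or $\gamma$ is taken afterwards.

1. We prove a lower bound for every quantum channel in Theorem 3. Below the bound, the error on some pure state tends to one.

2. When $\lambda=d^{-\kappa n}$ and $1/(2\kappa)$ is not an integer, every beam splitter is within one copy of the best channel for large $n$; see Theorem 4.

3. We prove a faster central limit theorem when $s$ is a primitive root, in Theorem 5. The upper and lower bounds agree up to an absolute factor, which tends to one as $d/\lambda\to\infty$; see Corollary 6.

4. The speed depends on the multiplicative order of $s$; see Theorem 7. For fixed $\gamma$ and large $d$, almost all beam splitters need about $n/\gamma$ copies, while those of bounded order need $\Theta(n\log d)$.

5. The upper bounds rest on Proposition 8. At a cost of $O(\sqrt n)$ copies and $o(n)$ entropy, it reduces the quantum problem to a classical random walk in one stabilizer basis.

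The closest earlier lower bounds concern other tasks. Hinsche, Eisert and Carrasco [8] identify an abelian hidden symmetry group of a state under a gap promise. Liu, Carrasco, Eisert and Bellante [9] prove that this needs $\Omega(\log|G/H|/\text{gap})$ copies, for a hidden subgroup $H$ of $G=\mathbb Z_2^k$. Identification is harder than our task. By Holevo's bound, identifying a stabilizer group takes $\Omega(n)$ copies however large the gap, whereas Theorem 4 uses boundedly many.

Bansal, Caro and Mahajan [10] prove a linear lower bound for cloning stabilizer states. Our Lemma 10 uses a related idea: a protocol cannot safely leave the span of its samples. Hiding the informative branch behind a small probability appears in [9]. Random generating sets, and counts of the positions a walk can reach, are classical tools [11, 12].

For the upper bounds we use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7]. Combining it with an uncertainty relation to find an isotropic subspace is an idea from stabilizer testing [15]. Goodarzi [6] proved submodular inequalities that bound entropy growth under convolution from above; we need bounds from below. On diagonal states the iterated convolution is a vector Chung–Diaconis–Graham process, where the arithmetic of the multiplier is known to matter [13, 14].

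## II. Preliminaries

Logarithms are natural. We write $H$ for Shannon or von Neumann entropy, $D$ for relative entropy, and $\tau$ for the maximally mixed state.

Let $\xi=e^{2\pi i/d}$ and $V^n=\mathbb Z_d^n\times\mathbb Z_d^n$, with symplectic form $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$. The Weyl operators
$$w(p,q)|y\rangle=\xi^{p\cdot y+p\cdot q/2}|y+q\rangle$$
satisfy $w(x)w(x')=\xi^{[x,x']/2}w(x+x')$. The characteristic function of an operator $A$ is $\Xi_A(x)=\operatorname{Tr}[Aw(-x)]$. By Cauchy–Schwarz and Parseval,
$$\|A\|_1^2\le d^n\operatorname{Tr}[A^\dagger A]=\sum_{x\in V^n}|\Xi_A(x)|^2.\tag{2}$$

The mean state $\mathcal M(\rho)$ has characteristic function $\Xi_\rho(x)$ where $|\Xi_\rho(x)|=1$, and $0$ elsewhere.

**Definition 1 (Gapped states).** Let $0<\gamma<1$ and $\lambda=1-\gamma$. The class $\mathcal G_n(\gamma)$ consists of the $n$-qudit states $\rho$ such that, for every $x$, either $\Xi_\rho(x)=1$ or $|\Xi_\rho(x)|\le\lambda$.

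In the language of [1], these are the zero-mean states with magic gap at least $\gamma$, together with the zero-mean minimal stabilizer-projection states. The set $\{x:\Xi_\rho(x)=1\}=\{x:w(x)\rho=\rho\}$ is an isotropic subspace.

Let $u=(u_1,\dots,u_N)$ be a list in $\mathbb Z_d^\times$ with $\sum_iu_i^2=1$. The map $w(x)\mapsto\bigotimes_iw(u_ix)$ extends to a unital $*$-homomorphism. Its adjoint is a channel $\mathcal E_u$ (see also [6]), and
$$\Xi_{\mathcal E_u(\rho^{\otimes N})}(x)=\prod_i\Xi_\rho(u_ix).\tag{3}$$

A discrete beam splitter is given by nonzero $s,t\in\mathbb Z_d$ with $s^2+t^2=1$. Its convolution satisfies $\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(sx)\Xi_\sigma(tx)$. As in [1], put $\boxtimes^0\rho=\rho$ and $\boxtimes^{j+1}\rho=(\boxtimes^j\rho)\boxtimes\rho$. Then $\boxtimes^{N-1}\rho=\mathcal E_u(\rho^{\otimes N})$ for
$$u=(s^{N-1},\,ts^{N-2},\dots,ts,\,t).\tag{4}$$

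**Definition 2 (Copy numbers).** The error of a channel $\Lambda$ from $N$ registers of $n$ qudits to one such register is
$$\sup_{\rho\in\mathcal G_n(\gamma)}\tfrac12\big\|\Lambda(\rho^{\otimes N})-\mathcal M(\rho)\big\|_1 .$$
Fix $\epsilon\in(0,1)$. Let $N_{\rm opt}$ be the least $N$ for which some channel has error at most $\epsilon$. Let $N_{s,t}$ be the least $N$ for which the channel given by (4) does.

Equations (2) and (3) give the trace-norm form of the theorem in [1]:
$$\|\boxtimes^{N-1}\rho-\mathcal M(\rho)\|_1\le d^{n/2}\lambda^{N-1},\qquad\rho\in\mathcal G_n(\gamma).\tag{5}$$

Finally, a distribution $\mu$ on $\mathbb Z_d^r$ is *$\lambda$-biased* if $\hat\mu(p)=\sum_y\mu(y)\xi^{p\cdot y}$ has modulus at most $\lambda$ for all $p\ne0$.

## III. The cost of the mean state

For $g\ge3$, define
$$L_g=\log\max\{g/\lambda,\ 1/\lambda^2\},\qquad f(L)=L+3\log(L+1)+16 .$$

**Theorem 3 (Lower bound for every channel).** Fix $d$ and $\gamma$, and suppose that
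$$N\le\frac{n\log d}{\gamma\,f(L_d)} .$$
For every channel $\Lambda$ there is a pure state $\psi\in\mathcal G_n(\gamma)$ with
$$\tfrac12\|\Lambda(\psi^{\otimes N})-\mathcal M(\psi)\|_1\ge1-o(1).$$
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\Lambda$ and $N$.

The hard states are superpositions of $O(n)$ computational basis vectors, which span a hidden subspace. Their mean state is uniform on that subspace. A channel that stays inside the subspace can do little more than output a linear combination of the vectors it has seen, and there are too few such combinations.

When $\lambda$ is exponentially small, the same argument nearly determines the integer $N_{\rm opt}$.

**Theorem 4 (Optimality within one copy).** Fix $d$ and $\kappa>0$ with $1/(2\kappa)\notin\mathbb Z$, and let $\lambda=d^{-\kappa n}$. For every beam splitter and all large $n$,
$$\Big\lceil\frac1{2\kappa}\Big\rceil\le N_{\rm opt}\le N_{s,t}\le\Big\lceil\frac1{2\kappa}\Big\rceil+1 .$$

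Both theorems are proved in Appendix A.

## IV. The central limit theorem

For fixed $\gamma$ and large $d$, Theorem 3 is smaller than (1) by a factor of order $\log d$. The next result shows that it is (1) that can be improved.

**Theorem 5 (Faster central limit theorem).** Fix $d$ and $\gamma$, and put
$$R=\max\Big\{2\log\frac1\lambda,\ \ \gamma\log d+\log\frac1{\lambda+\gamma/d}\Big\}.$$
If $s$ is a primitive root modulo $d$, then
$$N_{s,t}\le(1+o(1))\frac{n\log d}{R}\le(1+o(1))\frac n\gamma .$$
The same bounds hold for $N_{\rm opt}$, for every prime $d\ge7$.

Examples of such beam splitters are $(d,s,t)=(7,5,2)$, $(11,6,3)$ and $(13,2,6)$.

**Corollary 6 (Sample complexity).** For fixed $d$, $\gamma$ and $\epsilon$,
$$\gamma(L_d-\log2)\le\liminf_{n\to\infty}\frac{n\log d}{N_{\rm opt}}\le\limsup_{n\to\infty}\frac{n\log d}{N_{\rm opt}}\le\gamma\big(L_d+3\log(L_d+1)+16\big).$$
The same holds for $N_{s,t}$ when $s$ is a primitive root.

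The estimate (5) is the same for all beam splitters, but their actual speeds differ.

**Theorem 7 (Dependence on the multiplicative order).** Let $s$ have order $g$ in $\mathbb Z_d^\times$.

1. For fixed $d,\gamma$ and all large $n$, we have $N_{s,t}>n\log d/(\gamma f(L_g))$.
2. For every $\gamma\in(0,1)$ and $\eta>0$, there are $\alpha>0$ and $d_0$ with the following property. If $d\ge d_0$ and $g\ge d^{1-\alpha}$, then $N_{s,t}\le(1+\eta)n/\gamma$ for all large $n$. The fraction of beam splitters with $g\ge d^{1-\alpha}$ tends to one as $d\to\infty$.

For example, when $d\equiv1\pmod 8$ we may take $s^2=-1$ and $t^2=2$. Then $g=4$, and the factor $\log d$ in (1) is necessary. Table I collects the consequences.

| Regime | Parameter $s$ | Iterated beam splitter | Best channel |
|---|---|---|---|
| $\gamma$ fixed, $d\to\infty$ | order $d^{1-o(1)}$ | $n/\gamma$ | $n/\gamma$ |
| $\gamma$ fixed, $d\to\infty$ | bounded order | $\Theta(n\log d)$ | $n/\gamma$ |
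| $\lambda\to0$, $\lambda\ge1/d$ | primitive root | $\dfrac{n\log d}{\log(d/\lambda)}$ | $\dfrac{n\log d}{\log(d/\lambda)}$ |
| $\lambda\to0$, $\lambda\le1/d$ | any | $\dfrac{n\log d}{2\log(1/\lambda)}$ | $\dfrac{n\log d}{2\log(1/\lambda)}$ |

*Table I. Leading order of the number of copies, with $n\to\infty$ taken first.*

The upper bounds come from a reduction to classical random walks. Fix a state $\rho$ and $c\in\mathbb Z_d^\times$. The operators $w(cx)^{\otimes d}$ form an ordinary representation of the abelian group $V^n$, a fact also used in [17]. Measuring them on $\rho^{\otimes d}$ gives a random $Y\in V^n$ with
$$\mathbb E\,\xi^{[Y,x]}=\Xi_\rho(cx)^d .$$

For any random $Y\in V^n$, the channel $\mathcal N_Y(\omega)=\mathbb E\,w(Y)\omega w(Y)^\dagger$ multiplies $\Xi_\omega(x)$ by $\mathbb E\,\xi^{[Y,x]}$. Write $\Phi=\mathcal N_Y$ for the particular $Y$ above. By (3), appending $d$ entries equal to $c$ to the list $u$ applies $\Phi$ to the output.

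For a subspace $W\subseteq V^n$, let $E_W=\mathcal N_U$, where $U$ is uniform on the symplectic complement $W^\perp$. This channel keeps $\Xi$ on $W$ and sets it to zero elsewhere. For a Lagrangian (maximal isotropic) subspace, it is complete dephasing in a stabilizer basis.

**Proposition 8 (Reduction to one stabilizer basis).** There is an absolute constant $C$ with the following property. For every $n$-qudit state $\rho$, every $c\in\mathbb Z_d^\times$ and every integer $k\ge1$, there is a Lagrangian subspace $\mathcal L$ such that all states $\omega$ satisfy
$$D(\Phi^{2^k}(\omega)\,\|\,\tau)\le D(E_{\mathcal L}(\omega)\,\|\,\tau)+\frac{Cd^3\,n\log d}{k}.$$

The subspace $\mathcal L$ depends on $\rho$, but it enters only the analysis. The protocol never has to find it. Theorem 7(1) is proved in Appendix A, and the other results of this section in Appendix B.

## V. Some open problems

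1. Corollary 6 does not determine the exact constant for fixed $d$ and $\gamma$. Is a correction of order $\log L_d$ really present?
2. What is the leading term of $N_{s,t}$ when $s$ has order about $d^a$, for fixed $0<a<1$ and fixed $\gamma$?
3. Our error terms decay slowly in $n$ and depend on $d$. How large must $n$ be before $O(n/\gamma)$ copies suffice?
4. Which of the two values in Theorem 4 equals $N_{\rm opt}$?

## Appendix A. Proofs of the lower bounds

### 1. A slowly spreading distribution

Let $\Gamma\le\mathbb Z_d^\times$ have order $g\ge3$, and let $L\ge L_g$, so that $L>1$. Let $r=r(n)\le n$ satisfy $r/n\to1$. Put
$$\ell=\frac\lambda{L+1},\qquad\beta=\frac\gamma{1-\ell},\qquad m=\Big\lceil\frac{17(L+1)^2e^L\,r\log d}{g}\Big\rceil .$$
Then $\beta<1$, and
$$\beta\le\gamma(1+1/L),\qquad gm\le18(L+1)^2e^L\,r\log d.\tag{6}$$

Given $v_1,\dots,v_m\in\mathbb Z_d^r$, let $\mu$ be the law of the following vector. With probability $1-\beta$ it is $0$. Otherwise it is $hv_j$, with $h\in\Gamma$ and $j\le m$ uniform. Let $B_k$ be the set of sums of at most $k$ vectors of the form $hv_j$, repetitions allowed.

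**Lemma 9.** For all large $n$, uniformly in $\lambda$ and $L$, the $v_j$ can be chosen so that

(a) $\mu$ is $\lambda$-biased.

If $d,\lambda,L$ are fixed, they can be chosen so that also

(b) $\sum_y\sqrt{\mu(y)\mu(y+q)}\le\lambda$ for all $q\ne0$;

(c) there is a $k$ with $|B_k|\le d^re^{-\Omega(n)}$ such that, among any number $N\le n\log d/(\gamma f(L))$ of independent samples from $\mu$, at most $k$ are nonzero with probability $1-o(1)$.

*Proof.* (a) Choose the $v_j$ independently and uniformly, and put $\chi(z)=\mathbb E_{h\in\Gamma}\,\xi^{hz}$. For $p\ne0$, the variables $\chi(p\cdot v_j)$ are independent. They have mean zero, modulus at most $1$, and mean square modulus $1/g$.

Let $b(p)$ be their average. Bernstein's inequality, applied to the real and imaginary parts at level $\ell/2$, gives
$$\Pr[\,|b(p)|>\ell\,]\le4\exp\Big(-\frac{gm}{8(\ell^{-2}+g\ell^{-1})}\Big)\le4d^{-17r/16}.$$
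Here we used $\ell^{-2}+g\ell^{-1}\le2(L+1)^2e^L$. Hence, with probability at least $1-4d^{-r/16}$, every $p\neq0$ satisfies
$$|\hat\mu(p)|=|1-\beta+\beta b(p)|\le1-\beta(1-\ell)=\lambda .$$

(b) Now $m=\Theta(n)$. With probability at least $1-m^4d^{4-r}$, any four of the $v_j$ are linearly independent. Then the vectors $hv_j$ are distinct and nonzero, and each has mass at most $1/(gm)$.

Consider the representations $q=hv_i-h'v_j$ of a vector $q\ne0$. By independence, $q$ determines the set $\{i,j\}$. There are at most $g$ representations if $i=j$, and at most two otherwise. Including the terms $y=0$ and $y=-q$, the sum in (b) is at most $2(gm)^{-1/2}+1/m$, which tends to zero.

(c) Put $L'=f(L)-10$, $k_0=r\log d/L'$ and $k=\lfloor k_0\rfloor$. Note that $L'\le4L+6\le 6(L+1)$. Counting multisets gives
$$|B_k|\le\binom{gm+k}{k}\le\big(e(1+gm/k)\big)^k .$$
The last expression increases with $k$. By (6) and $1+\log114<23/4$,
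$$\log|B_k|\le k_0\log\big(114\,e\,(L+1)^3e^L\big)\le k_0(L'-\tfrac14)=r\log d-\tfrac14k_0 .$$

Since $L>1$, we have $L'/L<10$. Thus $\beta L'\le\gamma(L'+L'/L)<\gamma f(L)$. For large $n$, the expected number $\beta N$ of nonzero samples is therefore at most $(1-c_0)k_0$, for a constant $c_0>0$. Chebyshev's inequality completes the proof. ∎

### 2. Hiding the subspace

For an injective linear map $T:\mathbb Z_d^r\to\mathbb Z_d^n$ and phases $\theta=(\theta_y)$, define
$$|\psi_{T,\theta}\rangle=\sum_y\sqrt{\mu(y)}\,e^{i\theta_y}|Ty\rangle,\quad\rho_T=\sum_y\mu(y)|Ty\rangle\langle Ty|,\quad\tau_T=d^{-r}\sum_y|Ty\rangle\langle Ty| .$$

For both $\psi_{T,\theta}$ and $\rho_T$, we have $\Xi(p,0)=\hat\mu(-T^{\mathsf T}p)$. For $q\ne0$, we have $\Xi_{\rho_T}(p,q)=0$, while $|\Xi_{\psi_{T,\theta}}(p,q)|$ is either zero or bounded by a sum as in Lemma 9(b). So (a) implies $\rho_T\in\mathcal G_n(\gamma)$, and (a) and (b) together imply $\psi_{T,\theta}\in\mathcal G_n(\gamma)$. In both cases the mean state is $\tau_T$.

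**Lemma 10.** Let $X_1,\dots,X_N$ be independent samples from any distribution $\mu$ on $\mathbb Z_d^r$, and let $F$ be their span. Let $B\subseteq\mathbb Z_d^r$. For every channel $\Lambda$, there are $T,\theta$ with
$$\tfrac12\|\Lambda(\psi_{T,\theta}^{\otimes N})-\tau_T\|_1\ge1-|B|d^{-r}-\Pr[F\not\subseteq B]-d^{r-n}.$$
The same holds with $\rho_T$ in place of $\psi_{T,\theta}$.

*Proof.* Choose $T$ and all phases independently and uniformly. Let $P_T$ project onto the vectors $|Ty\rangle$ with $y\notin B$. Then $\operatorname{Tr}[P_T\tau_T]=1-|B|d^{-r}$.

Averaging over the phases removes all coherence between different multisets of basis vectors. Therefore
$$\mathbb E_\theta\,\psi_{T,\theta}^{\otimes N}=\mathbb E_X\,\sigma(TX_1,\dots,TX_N),$$
where $\sigma(z_1,\dots,z_N)$ is the normalized equal superposition of the distinct rearrangements of $|z_1,\dots,z_N\rangle$. The state $\rho_T^{\otimes N}$ has the same form, with $\sigma$ the basis state itself.

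Measure $\Lambda(\sigma(TX_1,\dots,TX_N))$ in the computational basis, and call the outcome $Z$. Given $X$, its law depends on $T$ only through $T|_F$. So, given $X$, $T|_F$ and $Z$, the image of $T$ is a uniformly random $r$-dimensional subspace containing $TF$.

If $F\subseteq B$, the test $P_T$ can accept only when $Z\in\operatorname{im}T\setminus TF$. This has conditional probability at most
$$\frac{d^r-|F|}{d^n-|F|}\le d^{r-n}$$
when $r<n$; for $r=n$ the lemma is trivial. The average acceptance probability is thus at most $\Pr[F\not\subseteq B]+d^{r-n}$. Comparing with $\operatorname{Tr}[P_T\tau_T]$ proves the inequality on average, and hence for some $T,\theta$. ∎

**Proof of Theorem 3.** Apply Lemma 9 with $\Gamma=\mathbb Z_d^\times$, $L=L_d$ and $r=n-\lceil\sqrt n\rceil$. If at most $k$ samples are nonzero, their span lies in $B_k$. With $B=B_k$, all three error terms in Lemma 10 tend to zero. ∎

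**Proof of Theorem 4.** The upper bound follows from (5).

For the lower bound, take the same $\Gamma$ and $r$, and $L=L_d$. For large $n$ we have $L=2\kappa n\log d$, so (6) gives $gm=O(n^3d^{2\kappa n})$. Use Lemma 9(a) and the states $\rho_T$. The span of $N$ samples always lies in $B_N$. If $N<1/(2\kappa)$, then
$$|B_N|\le(gm+1)^N=o(d^r).$$
By Lemma 10, the error of every channel tends to one. ∎

**Proof of Theorem 7(1).** Since $t\ne0$, we have $s\neq\pm1$, so $g\ge3$. Apply Lemma 9 with $\Gamma=\langle s\rangle$, $L=L_g$ and $r=n$. Take $T$ to be the identity and all phases zero. The mean state of the resulting $\psi$ is $\tau$.

By (3) and (4), measuring $\boxtimes^{N-1}\psi$ in the computational basis gives
$$s^{N-1}X_1+t\sum_{i=2}^Ns^{N-i}X_i .$$
If $N\le n\log d/(\gamma f(L_g))$, this lies in $s^{N-1}\operatorname{supp}\mu+tB_k$ with probability $1-o(1)$. That set has at most $(gm+1)|B_k|=o(d^n)$ elements. So the trace distance from $\tau$ tends to one. ∎

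## Appendix B. Proofs of the upper bounds

### 1. Reduction to a classical walk

We use the following case of [7, Theorem 1.3], obtained by applying it to the pair $Z,-Z$.

> There is an absolute constant $C_0$ with the following property. Let $Z,Z'$ be independent and identically distributed in a finite vector space over $\mathbb Z_d$. Then there is a subspace $K$ such that an independent uniform $U\in K$ satisfies
> $$2H(Z+U)-H(Z)-H(U)\le C_0d^3\big(H(Z+Z')-H(Z)\big).$$

**Proof of Proposition 8.** Let $Z_j$ be the sum of $j$ independent copies of $Y$. All entropies $H(Z_j)$ lie in $[0,2n\log d]$. So some $0\le i<k$ satisfies
$$H(Z_{2^{i+1}})-H(Z_{2^i})\le\frac{2n\log d}{k}.$$
Apply the quoted theorem to $Z=Z_{2^i}$, and put $\delta=2C_0d^3n\log d/k$. Both $H(Z+U)-H(Z)$ and $H(Z+U)-H(U)=H(Z\bmod K)$ are nonnegative. Hence
$$H(Z+U)-H(Z)\le\delta,\qquad H(Z\bmod K)\le\delta.\tag{7}$$

Write $W=K^\perp=W_0\oplus W_1$. Here $W_0=W\cap W^\perp$ is isotropic, and the symplectic form is nondegenerate on $W_1$. Let $\dim W_1=2j$.

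The restriction of $\Xi_\rho$ to $W_1$ is the characteristic function of a $j$-qudit state. By (2), $\sum_{x\in W_1}|\Xi_\rho(x)|^2\le d^j$. The random linear functional $[Z,\cdot\,]$ on $W_1$ therefore has collision probability
$$d^{-2j}\sum_{x\in W_1}|\Xi_\rho(cx)|^{2d\cdot2^i}\le d^{-j}.$$
So its entropy is at least $j\log d$. It is a function of $Z\bmod K$, and (7) gives
$$j\log d\le\delta.\tag{8}$$

Let $\mathcal L$ be any Lagrangian subspace containing $W_0$. Since $E_W$ is a group average, $H(E_W\sigma)-H(\sigma)=D(\sigma\|E_W\sigma)$ for every state $\sigma$. Apply data processing to the channel $y\mapsto w(y)\omega w(y)^\dagger$ to get
$$H(E_W\mathcal N_Z\omega)-H(\mathcal N_Z\omega)=D(\mathcal N_Z\omega\|\mathcal N_{Z+U}\omega)\le D(Z\|Z+U).$$
The right side equals $H(Z+U)-H(Z)$, which is at most $\delta$.

All these channels commute and are unital, and unital channels do not decrease entropy. Thus
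$$H(\Phi^{2^k}\omega)\ge H(\mathcal N_Z\omega)\ge H(E_W\omega)-\delta .$$

Finally, $W\cap W_1^\perp=W_0$. So $E_{W_0}\omega$ is the uniform mixture of the $d^{2j}$ conjugates of $E_W\omega$ by $w(y)$, $y\in W_1$. By (8),
$$H(E_W\omega)\ge H(E_{W_0}\omega)-2\delta\ge H(E_{\mathcal L}\omega)-2\delta .$$
Since $D(\sigma\|\tau)=n\log d-H(\sigma)$, the proposition follows with $C=6C_0$. ∎

The next lemma turns a small entropy deficit into a small trace distance.

**Lemma 11.** Suppose that $|\Xi_\rho(x)|\le\lambda$ for all $x\ne0$. For every state $\sigma$ and integer $J\ge1$,
$$\tfrac12\|\Phi^J(\sigma)-\tau\|_1\le\frac{D(\sigma\|\tau)+1}{dJ\log(1/\lambda)}+\lambda^{dJ/2}.$$

*Proof.* Put $b=dJ\log(1/\lambda)$. Split $\sigma=\sigma'+\sigma''$ spectrally, where $\sigma''$ contains the eigenvalues above $e^bd^{-n}$. Since $z\log z\ge-1$, we have $D(\sigma\|\tau)\ge b\operatorname{Tr}\sigma''-1$. The contribution of $\sigma''$ to the trace distance is at most $\operatorname{Tr}\sigma''$, which gives the first term. For $\sigma'$, equation (2) gives
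$$\|\Phi^J(\sigma')-(\operatorname{Tr}\sigma')\tau\|_1^2\le\lambda^{2dJ}d^n\operatorname{Tr}[\sigma'^2]\le\lambda^{2dJ}e^b=\lambda^{dJ}.\qquad∎$$

Let $Q\subseteq\mathbb Z_d^\times$ be nonempty. Let $a_1,a_2,\dots$ be independent coefficients that take each value in $Q$ with a fixed probability $\nu>0$, and are zero otherwise. Define
$$\Delta(n,M)=\sup_{r\le n}\ \sup_\mu\Big[r\log d-H\Big(\sum_{i\le M}a_iX_i\Big)\Big].$$
Here $\mu$ ranges over the $\lambda$-biased distributions on $\mathbb Z_d^r$. The $X_i\sim\mu$ are independent of each other and of the $a_i$.

**Lemma 12.** Fix $d,\gamma,Q,\nu$ and $\eta>0$. Suppose that $M=\Theta(n)$ and $\Delta(n,M)=o(n)$. Then the error of $\mathcal E_u$ tends to zero, uniformly over lists $u$ with $\sum_i u_i^2=1$ in which every element of $Q$ occurs at least $(1+\eta)\nu M$ times.

*Proof.* Let $\rho\in\mathcal G_n(\gamma)$. Every symplectic map $G$ is implemented by a unitary sending $w(x)$ to $w(Gx)$ [16]. Conjugation by this unitary commutes with (3) and with $\mathcal M$. By Witt's theorem, we may therefore assume that
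$$\rho=\rho'\otimes|0\rangle\langle0|^{\otimes(n-r)},\qquad|\Xi_{\rho'}(x)|\le\lambda\quad(x\ne0).$$
The second factor is preserved by (3). So we discard it and write $\rho$ for $\rho'$. The target state is now $\tau$ on $r\le n$ qudits.

Fix $c\in Q$, and put $k=\lfloor\frac12\log_2n\rfloor$ and $J=\lceil\eta\nu M/(4d)\rceil$. Delete $d(2^k+J)$ entries equal to $c$ from $u$, obtaining a list $u'$. Its squares still sum to $1$. For large $n$, it contains each element of $Q$ at least $(1+\eta/2)\nu M$ times. If $\omega$ is the output of $\mathcal E_{u'}$, then the output of $\mathcal E_u$ is $\Phi^J\Phi^{2^k}(\omega)$.

Take $\mathcal L$ from Proposition 8. Let $\mu$ be the outcome distribution when $\rho$ is measured in the joint eigenbasis of $\{w(x):x\in\mathcal L\}$. Its Fourier transform is $\Xi_\rho|_{\mathcal L}$, so $\mu$ is $\lambda$-biased. By (3),
$$H(E_{\mathcal L}\omega)=H\Big(\sum_iu_i'X_i\Big).$$

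Let $\mathcal A$ be the multiset $\{a_1,\dots,a_M\}$. It takes at most $(M+1)^d$ values. With probability $1-o(1)$, its nonzero entries form a sub-multiset of $u'$. For each such value of $\mathcal A$, the conditional entropy of $\sum a_iX_i$ is at most $H(\sum u_i'X_i)$. This is because the $X_i$ are identically distributed, and adding independent terms cannot lower entropy. Consequently,
$$H\Big(\sum_{i\le M}a_iX_i\Big)\le H(E_{\mathcal L}\omega)+d\log(M+1)+o(1)\,n\log d .$$

So $D(E_{\mathcal L}\omega\|\tau)\le\Delta(n,M)+o(n)=o(n)$. Since $k\to\infty$, Proposition 8 gives $D(\Phi^{2^k}\omega\|\tau)=o(n)$. Since $J=\Theta(n)$, Lemma 11 completes the proof. All estimates are uniform in $\rho$ and $u$. ∎

### 2. The classical estimates

Put $\vartheta=1-1/d$ and $\lambda_1=\lambda+\gamma/d=1-\gamma\vartheta$. If $X\sim\mu$ is $\lambda$-biased and $p\ne0$, then
$$\Pr[p\cdot X=0]=\frac1d\sum_{z\in\mathbb Z_d}\hat\mu(zp)\le\lambda_1.\tag{9}$$
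A fresh sample therefore leaves any proper subspace with probability at least $\gamma\vartheta$. It follows that
$$\dim\operatorname{span}(X_1,\dots,X_M)\ \text{ stochastically dominates }\ \min\{r,\operatorname{Bin}(M,\gamma\vartheta)\}.\tag{10}$$

**Proof of Theorem 5.** The first entry in the maximum defining $R$ is covered by (5). For the second, take the $a_i$ uniform on $\mathbb Z_d$, so that $Q=\mathbb Z_d^\times$ and $\nu=1/d$.

Let $P$ be the law of $Z=\sum_{i\le M}a_iX_i$, and let $F$ be the span of the $X_i$. By (9), every $p\ne0$ satisfies
$$0\le\hat P(p)=\Pr[p\cdot X=0]^M\le\lambda_1^M .$$
Given $F$, the vector $Z$ is uniform on $F$. Jensen's inequality and Fourier inversion give
$$r\log d-H(Z)=\mathbb E\log\big(d^rP(Z)\big)\le\mathbb E\log\frac{d^rP(F)}{|F|}=\mathbb E\log\sum_{p\perp F}\hat P(p).$$
The last sum is at most $1+(d^{r-\dim F}-1)\lambda_1^M$. Let $b\sim\operatorname{Bin}(M,\gamma\vartheta)$. By (10),
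$$\Delta(n,M)\le\mathbb E\log\big(1+d^{n-b}\lambda_1^M\big)\le\log2+\mathbb E\big[(n-b)\log d+M\log\lambda_1\big]_+ .$$

Choose
$$M=\Big\lceil\frac{n\log d}{\gamma\vartheta\log d+\log(1/\lambda_1)}\Big\rceil .$$
The bracket above has nonpositive mean and standard deviation $O(\sqrt n)$. Hence $\Delta(n,M)=O(\sqrt n)$.

If $s$ is a primitive root, the list (4) contains every nonzero residue at least $\lfloor(N-1)/(d-1)\rfloor$ times. Lemma 12 applies for every $\eta>0$, so
$$N_{s,t}\le(1+o(1))\,\vartheta M\le(1+o(1))\frac{n\log d}{\gamma\log d+\log(1/\lambda_1)} .$$

For $N_{\rm opt}$, use instead one entry $1$ followed by $d\lceil(1+\eta)M/d^2\rceil$ repetitions of each nonzero residue. The squares of this list sum to $1$, and its length is $(1+\eta)\vartheta M+O(1)$. Lemma 12 applies again. ∎

**Proof of Corollary 6.** The right inequality follows from Theorem 3 and $N_{\rm opt}\le N_{s,t}$. For the left one, it suffices to check that $R\ge\gamma(L_d-\log2)$.

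If $\lambda\le1/d$, then $R\ge2\log(1/\lambda)=L_d$. Otherwise $L_d=\log(d/\lambda)$ and $\lambda_1\le\min\{1,2\lambda\}$. In that case $R\ge\gamma\log(d/\lambda_1)\ge\gamma(L_d-\log2)$. ∎

**Proof of Theorem 7(2).** Take the $a_i$ uniform on $Q=t\langle s\rangle$, so that $\nu=1/g$. The function $z\mapsto|\mathbb E\,\xi^{a_1z}|^2$ sums to $d/g$ over $\mathbb Z_d$, and it is constant on cosets of $\langle s\rangle$. Hence
$$|\mathbb E\,\xi^{a_1z}|^2\le d/g^2\qquad(z\ne0).\tag{11}$$

Put $M=\lceil(1+\eta/2)n/\gamma\rceil$ and $h=\lfloor4\alpha M\rfloor$. Choose $\gamma'$ with $\gamma/(1+\eta/2)<\gamma'<\gamma$. For large $d$ we have $\gamma\vartheta\ge\gamma'$.

By (10), the probability that some $M-h$ of the samples fail to span $\mathbb Z_d^r$ is at most
$$\binom Mh\Pr[\operatorname{Bin}(M-h,\gamma')<n].$$
For small $\alpha$, Hoeffding's inequality bounds the second factor by $e^{-c_1M}$, where $c_1=c_1(\gamma,\eta)>0$. The exponential growth rate of the first factor tends to zero with $\alpha$. So we can fix $\alpha=\alpha(\gamma,\eta)>0$ for which the product tends to zero.

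Now fix samples such that every $M-h$ of them span. For $p\ne0$, the word $(p\cdot X_i)_{i\le M}$ has more than $h$ nonzero entries. At most $d^{j-h}$ vectors $p$ have their word supported in a given set of size $j>h$. Indeed, the $M-j$ zero entries and any $j-h$ further entries determine $p$.

Let $P_X$ be the conditional law of $\sum a_iX_i$. By (11) and $g\ge d^{1-\alpha}$,
$$\sum_{p\ne0}|\hat P_X(p)|^2\le\sum_{j>h}\binom Mjd^{j-h}\Big(\frac d{g^2}\Big)^j\le d^{-h}(1+d^{2\alpha})^M\le d\,(2d^{-2\alpha})^M .$$
This tends to zero once $d^{2\alpha}>2$.

The entropy deficit of $P_X$ is at most $\log\big(1+\sum_{p\ne0}|\hat P_X(p)|^2\big)$. On the exceptional samples it is at most $n\log d$. By concavity of entropy, $\Delta(n,M)=o(n)$.

The list (4) contains every element of $Q$ at least $\lfloor(N-1)/g\rfloor$ times. Lemma 12 therefore gives $N_{s,t}\le(1+o(1))M\le(1+\eta)n/\gamma$ for large $n$.

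Finally, there are at least $d-5$ beam splitters, and each $s$ occurs in at most two of them. The number of $s$ with order below $d^{1-\alpha}$ is at most $d^{1-\alpha}$ times the number of divisors of $d-1$. By the divisor bound, this is $o(d)$. ∎
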